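# Tight Trade-offs between Mistakes and Don't-Know Predictions for Linear Separators in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a linear separator with margin $\gamma$ in $\mathbb R^d$ by a learner that may answer "I don't know" at most $I$ times. For all $d\ge2$, $\gamma$ and $I$, the optimal number of mistakes is, up to an absolute constant factor and an additive 1,
$$F=\frac{d}{2L}\ln\Big(1+\frac{L}{2d\gamma^2}\Big),\qquad\text{where } L=\ln\Big(e+\frac{I}{d\ln(1+1/(d\gamma^2))}\Big).$$
A polynomial-time algorithm attains this bound. The lower bound holds for all randomized learners, even against an oblivious adversary. When $d$, $L$ and $F$ grow, the two bounds are asymptotically within a factor of 2, and they coincide if $L/(d\gamma^2)$ tends to $0$ or $\infty$. One consequence is a sharp threshold at $1/(4\gamma^2)$ mistakes. Above it, $O(1/\gamma^2)$ don't-know answers suffice in any dimension. Below it, the number required grows exponentially with the dimension.

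## 1 Introduction

Sayedi, Zadimoghaddam and Blum [SZB10] proposed a model that lies between Littlestone's mistake-bound model [Lit88] and the KWIK model of Li, Littman and Walsh [LLW08]. The learner has one budget for wrong predictions and another for answering "I don't know" ($\perp$). Their main theorem states that a linear separator with margin $\gamma$ in $\mathbb R^d$ can be learned with $k$ mistakes and
$$O(R^{1/k}\log R)\ \text{ answers }\perp,\qquad R=(1+\sqrt d/\gamma)^d .$$
No matching lower bound is given. The theorem also fails to reflect that the Perceptron makes at most $1/\gamma^2$ mistakes, without any $\perp$, however large $d$ is [Nov62].

Demaine and Zadimoghaddam [DZ13] later improved the trade-off for disjunctions. Zhang and Chaudhuri [ZC16] characterized the optimal deterministic trade-off for a general class by an extended Littlestone dimension, and Balcan et al. [BBF+26] gave a related characterization for verifiers. We know of no work that evaluates this dimension for linear separators with a margin. The tight trade-offs known under adversarial injections [BEG+26] concern a different model, in which $\perp$ is charged only on random examples.

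We determine the trade-off for linear separators. Let $M^*=M^*(d,\gamma,I)$ be the optimal number of mistakes with at most $I$ answers $\perp$. Throughout the paper,
$$\Lambda=d\ln\Big(1+\frac1{d\gamma^2}\Big),\quad L=\ln\Big(e+\frac I\Lambda\Big),\quad \lambda=\frac{L}{2d\gamma^2},\quad F=\frac d{2L}\ln(1+\lambda)=\frac1{4\gamma^2}\cdot\frac{\ln(1+\lambda)}{\lambda}.$$
Our main result, Theorem 8, is that $M^*+1=\Theta(F+1)$ with absolute constants. In effect, the $\perp$ answers divide the dimension by $L$. The theorem also gives the exact leading constant, $M^*\sim F$, when $d,L,F\to\infty$ and $\lambda$ tends to $0$ or $\infty$.

In the form used by [SZB10], our algorithm replaces $R$ by
$$R_k=\Big(\frac{21\ln(e/(k\gamma^2))}{k\gamma^2}\Big)^{d/2}$$
(Theorem 4). Up to a logarithm, the base $\sqrt d/\gamma$ becomes $1/(\gamma\sqrt k)$. Corollary 10 shows that this base is asymptotically the right one.

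We borrow several ideas.

- Voting, and abstaining when the minority is large, comes from [SZB10].
- Geometric and second-order mistake bounds without $\perp$ are classical [GNT04, CCG05], and we claim no novelty for the case $I=0$.
- Comparing a Gaussian prior with a Gaussian centered at the target is standard [LS02, KN04]. A vote under a truncated Gaussian appears in [DCZ26].
- We use Šidák's inequality as it is used in discrepancy theory [Gia97].
- Our hard target resembles a codeword of a sparse superposition code [JB14]. Hiding rare positive examples among negative ones is familiar from apple tasting [HLL00].

After defining the model, we explain where the earlier analysis loses. Section 2 gives the algorithm. Section 3 gives the lower bound and the main theorem.

### 1.1 Model

In each round the learner sees a unit vector $x\in\mathbb R^d$, answers $+1$, $-1$ or $\perp$, and is then told the label $y\in\{-1,+1\}$. Answering $-y$ is a mistake. A sequence *has margin $\gamma$* if some unit vector $w^*$ satisfies $y\,w^*\cdot x\ge\gamma$ in every round. The learner knows $d\geq 2$ and $\gamma\in(0,1]$.

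A pair $(k,I)$ is *achievable* if some randomized learner, on each fixed finite sequence with margin $\gamma$, has probability at least $1/2$ of making at most $k$ mistakes and answering $\perp$ at most $I$ times. For real $I\ge0$, we let $M^*(d,\gamma,I)$ be the least integer $k$ for which $(k,I)$ is achievable.

This weak requirement strengthens our lower bounds. Our algorithm does more: it succeeds with any prescribed probability $1-\eta$, against adaptive adversaries and on sequences of unbounded length. Running times count arithmetic operations on real numbers.

The concavity of $t\mapsto\ln(1+t)$ gives three facts that we use often:
$$F\le\frac1{4\gamma^2},\qquad \Lambda\le4LF,\qquad F\le\frac\Lambda4\ \text{ if }L\ge2. \tag{1}$$
In particular, $I=\Lambda(e^L-e)\le4LFe^L$.

### 1.2 Voting by Volume

The algorithm of [SZB10] keeps the convex set of consistent weight vectors, called the core. It predicts when nearly all the volume of the core agrees on a label. The final core contains a small cube around $w^*$, and $R$ is the ratio of the initial volume to the volume of this cube.

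If running time is ignored, one can instead apply their bound $(k+1)|H|^{1/(k+1)}$ for finite classes to a net $H$ of size $(O(1)/\gamma)^d$. Neither bound is tight in high dimension.

**Example 1** *Let $\gamma=1/\sqrt d$ and $I=d^2$. Both bounds above require $k=\Omega(d)$, which the Perceptron achieves with no $\perp$ at all. Theorem 8 shows that the optimal number of mistakes is*
$$(1+o(1))\,\frac{d\ln\ln d}{2\ln d}.$$

The loss comes from requiring a perturbation of $w^*$ to be harmless on every possible example. It only has to be harmless on the examples that the learner has stored. A random perturbation can be longer by a factor of about $\sqrt{d/L}$ and still meet this requirement.

## 2 Voting with a Gaussian Prior

We make two changes to the vote. First, we measure the core with a Gaussian. Second, after a $\perp$ we discard only those vectors that were wrong by almost the whole margin. This leaves a slack of almost $2\gamma$ around the target, and is the source of the constant $1/4$.

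Let $N_\sigma$ be the measure $\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathbb R^d$, and let $\varphi_\sigma$ be its density. The algorithm has parameters $h\ge2$ and $\beta\ge2$, from which we define
$$q=e^{-h^2/2},\qquad p=(2\beta+1)q,\qquad \tau=\frac{2\gamma}{h+1},\qquad\theta=\gamma-\tau,\qquad\sigma^2=\tau^2+\frac1d .$$
All our choices of parameters will satisfy $p<1/2$.

**Algorithm 1** *Gaussian Voting*

*Start with the core $V=\mathbb R^d$. When $x$ arrives, consider for each label $y$ its share*
$$P_y=\frac{N_\sigma(V\cap\{w:y\,w\cdot x\ge\theta\})}{N_\sigma(V)}.$$
*Declare each label light or heavy, in any way such that a light label has $P_y\le2p$ and a heavy label has $P_y\ge p$. If some label is light, pick one and answer its opposite. Otherwise answer $\perp$.*

*Now let $y$ be the true label. After a mistake, add the constraint $y\,w\cdot x\ge\theta$ to $V$. After a $\perp$, add the constraint $y\,w\cdot x\ge-\theta$. After a correct prediction, leave $V$ unchanged.*

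We first show that the core cannot become too small. Put
$$D=d\ln\frac\sigma\tau=\frac d2\ln\Big(1+\frac{(h+1)^2}{4d\gamma^2}\Big),\qquad D'=D+\frac{\min\{d,2D\}}{4(\beta-1)} .$$

**Lemma 1** *On a sequence with margin $\gamma$, after $M$ mistakes and $A$ answers $\perp$,*
$$\ln\frac1{N_\sigma(V)}\le D'+\beta\,(0.4M+2qA).$$

**Proof:** Let $Q$ be the set of vectors $z$ with $|z\cdot x|\le\tau$ for each example $x$ that caused a mistake, and $|z\cdot x|\le h\tau$ for each example answered by $\perp$. Since $\gamma-\tau=\theta$ and $\gamma-h\tau=-\theta$, we have $w^*+Q\subseteq V$.

Šidák's inequality [Sid67] states that centered, jointly Gaussian variables satisfy $\Pr[|X_i|\le t_i\text{ for all }i]\ge\prod_i\Pr[|X_i|\le t_i]$. A standard normal variable lies in $[-1,1]$ with probability more than $e^{-0.4}$. It lies in $[-h,h]$ with probability at least $1-q\ge e^{-2q}$. Hence
$$N_\tau(Q)\ge e^{-0.4M-2qA}. \tag{2}$$

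Next we change the variance. Let $\epsilon=1/(\beta-1)$ and $\omega=1-\tau^2/\sigma^2=1/(d\sigma^2)$. A Gaussian integral gives
$$J:=\int\varphi_\tau^{1+\epsilon}\varphi_\sigma^{-\epsilon}=(\sigma/\tau)^{\epsilon d}(1+\epsilon\omega)^{-d/2}.$$
By Hölder's inequality, $N_\tau(Q)\le N_\sigma(Q)^{\epsilon/(1+\epsilon)}J^{1/(1+\epsilon)}$. Using $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, we get
$$N_\sigma(Q)\ge N_\tau(Q)^\beta J^{-1/\epsilon}\ge N_\tau(Q)^\beta\exp\Big(-D+\frac{d\omega}2-\frac{\epsilon d\omega^2}4\Big). \tag{3}$$

Finally we move the center. Since $Q=-Q$ and $|w^*|=1$,
$$N_\sigma(w^*+Q)=e^{-1/(2\sigma^2)}\int_Q\cosh\Big(\frac{w^*\cdot z}{\sigma^2}\Big)\varphi_\sigma(z)\,dz\ \ge\ e^{-d\omega/2}N_\sigma(Q). \tag{4}$$
We have $\omega\le1$ and $2D=-d\ln(1-\omega)\ge d\omega$, so $d\omega^2\le\min\{d,2D\}$. Combining (2), (3) and (4) proves the lemma. $\square$

**Lemma 2** *At all times,*
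$$\Big(\frac{h^2}2-\ln(4\beta+2)-0.4\beta\Big)M+qA\le D'.$$

**Proof:** On a mistake the true label was light, so $N_\sigma(V)$ is multiplied by at most $2p$. On a $\perp$ with true label $y$, the update removes the fraction $P_{-y}\ge p$ of the measure. Therefore $\ln(1/N_\sigma(V))\ge M\ln(1/(2p))+pA$. Compare this with Lemma 1 and substitute $p=(2\beta+1)q$. $\square$

With exact shares, Algorithm 1 can be run deterministically. Estimating the shares by sampling, as in [SZB10], would take about $1/p$ samples per round, which can be exponentially many. Volume estimation avoids this cost.

**Lemma 3** *Algorithm 1 has a randomized implementation that, with probability at least $1-\eta$, makes valid declarations in all rounds. Round $t$ takes time polynomial in $d$, $M+A$, $h$, $\beta$, $\ln(1/\gamma)$ and $\ln(t/\eta)$.*

**Proof:** We use the theorem of Dyer, Frieze and Kannan [DFK91]. Suppose a convex body is given by a membership test, an inscribed ball of radius $r_0$ and an enclosing ball of radius $r$. Then its volume can be estimated to within 1%, with failure probability $\eta'$, in time polynomial in $d$, $\ln(r/r_0)$ and $\ln(1/\eta')$.

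Rescale so that $\sigma=1$. Let $P$ be a polyhedron and let $\zeta\in(0,1)$. Put
$$f(a)=(2\pi)^{-d/2}\,\mathrm{vol}\big(P\cap\{w:|w|^2\le2a\}\big),\qquad \xi=1/100.$$
Then
$$\sum_{i\ge1}\big(e^{-i\xi}-e^{-(i+1)\xi}\big)f(i\xi)=(2\pi)^{-d/2}\int_Pe^{-\xi\lceil|w|^2/(2\xi)\rceil}dw,$$
which lies between $0.99N_1(P)$ and $N_1(P)$. Since $f(a)\le a^{d/2}/\Gamma(d/2+1)$, the terms after the first $O(d+\ln(1/\zeta))$ contribute at most $\zeta/2$ in total.

Each remaining term involves the intersection of $P$ with a ball. Move every constraint of this body inward by $r_0$. This loses volume at most $r_0$ times the surface area of the ball, which is at most $\zeta/4$ for a choice of $r_0$ with $\ln(1/r_0)$ polynomial in $d$ and $\ln(1/\zeta)$. The ellipsoid method either finds a point of the shrunken body or certifies that its volume is at most $\zeta/4$. In the first case we have an inscribed ball and apply [DFK91]. In the second case $f(i\xi)\le\zeta/2$, and we drop the term. The weights in the sum add up to at most 1, so the resulting estimate lies in
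$$[\,0.98N_1(P)-\zeta,\ 1.01N_1(P)\,].$$

Let $\zeta$ be $p/100$ times the lower bound on the measure of $V$ given by Lemma 1. Estimating the numerator and denominator of $P_y$ gives a ratio in $[0.97P_y-0.01p,\ 1.05P_y]$. It is therefore valid to declare $y$ light exactly when this ratio is at most $1.5p$. We allow failure probability $\eta/(6t^2)$ for each of the three measures estimated in round $t$, and take a union bound. $\square$

It remains to choose $h$ and $\beta$. We do this first for a given number of mistakes. Only $k\le1/\gamma^2$ is of interest, since the Perceptron covers larger $k$.

**Theorem 4** *Let $k\ge1$ and $\rho=k\gamma^2\le1$. A linear separator with margin $\gamma$ in $\mathbb R^d$ can be learned in polynomial time per round with at most $k$ mistakes and at most*
$$55\,R_k^{1/k}\,(k+\ln R_k)\ \text{ answers }\perp,\qquad\text{where } R_k=\Big(\frac{21\ln(e/\rho)}{\rho}\Big)^{d/2}.$$

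**Proof:** Let $\chi=\ln(21\ln(e/\rho)/\rho)\ge3$, so that $\ln R_k=d\chi/2$. Take $\beta=2$ and $h^2=8+d\chi/k$. Since $(h+1)^2\le2h^2$, $\rho\le1$ and $1+\chi/2\ge2.5$,
$$1+\frac{(h+1)^2}{4d\gamma^2}\le\frac{1+\chi/2+4k/d}{\rho}\le\frac{1+\chi/2}{\rho}\,e^{1.6k/d}.$$
Also $1+\chi/2\le3\ln(e/\rho)$, so $\sqrt e\,(1+\chi/2)/\rho\le e^\chi$. It follows that
$$D'\le D+d/4\le\ln R_k+0.8k.$$
The coefficient of $M$ in Lemma 2 is $4+(\ln R_k)/k-\ln10-0.8$, which is at least $0.8+(\ln R_k)/k$. Hence $M\le k$, and $A\le D'/q\le e^4R_k^{1/k}(\ln R_k+0.8k)$. $\square$

Next we choose the parameters for a given number of $\perp$ answers.

**Theorem 5** *For every $I\ge0$, a linear separator with margin $\gamma$ in $\mathbb R^d$ can be learned in polynomial time per round with at most $I$ answers $\perp$ and at most $(1+O(L^{-1/2}))F$ mistakes. The implied constant is absolute.*

**Proof:** Suppose $L\ge32$. Take $h=\sqrt{2L}-1\ge7$ and $\beta=h+1$. Then $D=LF$ and $D'\le(1+\frac1{2h})LF$. For $h\ge7$ we have $\ln(4h+6)+0.4(h+1)\le h$, so Lemma 2 gives
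$$M\le\Big(1+\frac1{2h}\Big)\frac{(h+1)^2}{h^2-2h}\,F=(1+O(L^{-1/2}))F .$$
Since $h^2/2\le L-h$ and $Le^{-h}\le1$, Lemma 2 and (1) also give
$$A\le2LF\,e^{L-h}\le\Lambda e^L/2\le I.$$

If $L<32$, run the algorithm designed for $L=32$ and replace each $\perp$ by an arbitrary label. This makes $O(\Lambda)$ mistakes, and $\Lambda\le128F$ by (1). $\square$

## 3 A Matching Lower Bound

We generate a sequence whose labels are independent biased coins, so that no learner can locate its rare positive examples. We choose the examples so that, with probability only exponentially small in the number of positives, the sequence has margin $\gamma$ nevertheless. Conditioning on this event does not help the learner enough.

### 3.1 Rare Positive Examples

A *$(q,K)$-process* is a random sequence of labeled examples, generated independently of the learner, with the following properties.

- Each label is $+1$ with probability $q\in(0,1)$, independently of the current example and of all earlier rounds.
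- The sequence ends at the $K$-th positive label.
- A round may be *hidden*, meaning that it is not passed to the learner. Whether it is hidden is determined by its example and by the earlier rounds.

An event $G$ determined by the process is *good* if, on $G$, no negative round is hidden and the visible rounds have margin $\gamma$. *Phase $j$* consists of the rounds after the $(j-1)$-st positive one, up to and including the $j$-th.

**Lemma 6** *Let $G$ be a good event of a $(q,K)$-process. If $(k,I)$ is achievable and $k\le K$, then*
$$\Pr[G]\le2e^K\big(q\,(2+I/K)\big)^{K-k}.$$

**Proof:** Let $\alpha=1/(2+I/K)$. We may assume $q\le\alpha$, since otherwise the bound exceeds 1. Run a learner that achieves $(k,I)$ on the visible rounds, extending it arbitrarily to sequences without margin $\gamma$. Let $U$ be the event that it respects both budgets. Then $\Pr[U\cap G]\ge\Pr[G]/2$.

Call a round *covered* if it is hidden or the learner's answer is not $-1$. This is decided before the label is drawn. Start with $X=1$. Multiply $X$ by $\alpha/q$ on each covered positive round, and by $(1-\alpha)/(1-q)$ on each covered negative round. Then $X$ is a nonnegative martingale, so its final value has expectation at most 1.

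An uncovered positive round is a mistake. On $G$, a covered negative round is a mistake or a $\perp$. So on $U\cap G$, at least $K-k$ positive rounds and at most $K+I$ negative rounds are covered. Since
$$(1-\alpha)^{K+I}=\Big(1+\frac K{K+I}\Big)^{-(K+I)}\ge e^{-K},$$
the final value of $X$ on $U\cap G$ is at least $(\alpha/q)^{K-k}e^{-K}$. Markov's inequality finishes the proof. $\square$

### 3.2 Building a Separator

The target will be a weighted sum of the directions of the positive examples. Each example has one extra coordinate, which cancels the part of the sum already revealed. The weight of the $j$-th positive direction is just large enough to separate it from the negative directions of phase $j$.

Let $d\ge4$ and $\gamma<1/2$. The construction has parameters $\ell\ge1$, $\delta\in(0,1]$ and $\nu>0$. Define
$$q=e^{-\ell},\qquad z=\frac{2\ell}{d-2},\qquad s=e^{-z/2},\qquad c=\sqrt{1-s^2},\qquad g=\frac{2\gamma(1+3c)}{1-2\gamma},$$
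$$\kappa=2\delta+\nu+\delta\nu,\qquad \mu=s^2(1-\kappa c^2),\qquad E=\frac{(1+\delta)(1+1/\nu)\,g^2}{s^2}.$$
We assume $\kappa c^2<1$, and put
$$K_0=\frac{\ln\big(1+(1-\mu)/E\big)}{\ln(1/\mu)} .$$

**Lemma 7** *For every integer $1\le K\le K_0$, there is a $(q,K)$-process with a good event of probability at least $(\delta s/10)^K$.*

**Proof:** *The weights.* Let $r_1=1$ and $r_{j+1}^2=\mu r_j^2-E$. Then
$$r_{j+1}^2+\frac E{1-\mu}=\mu^j\Big(1+\frac E{1-\mu}\Big),$$
so $K\le K_0$ ensures that $r_1,\dots,r_{K+1}$ are well defined numbers in $[0,1]$. Let $a_j=cr_j+g$. We claim that
$$(1+\delta s^2)\,a_j^2+(1+\delta c^2)\,r_{j+1}^2\le r_j^2. \tag{5}$$
Indeed, $a_j^2\le(1+\nu s^2)c^2r_j^2+(1+\frac1{\nu s^2})g^2$. So the first term of (5) is at most $(1+(\kappa-\delta)s^2)c^2r_j^2+E$. The second is at most $(1-(\kappa-\delta)c^2)s^2r_j^2-E$. These two bounds add up to $r_j^2$.

*The process.* Each round draws an independent uniform unit vector $u\in\mathbb R^{d-1}$, called its direction, and an independent label that is $+1$ with probability $q$. Let $v_j$ be the direction of the $j$-th positive round. Put
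$$S_j=\sum_{i<j}a_iv_i,\qquad W_j=\sum_{i=j}^Ka_iv_i,\qquad W_{K+1}=0,\qquad B=3c+g.$$
In phase $j$, the example with direction $u$ is the normalization of
$$\tilde x=\big(u,\,-b/\sqrt B\big),\qquad\text{where } b=S_j\cdot u+a_j-g/2 .$$
The round is hidden if $|S_j\cdot u|>c|S_j|$. Since $S_j$ depends only on earlier phases, this is a $(q,K)$-process.

Let $G$ be the event that, for every $j\le K$:

1. $0\le v_j\cdot W_{j+1}\le\delta cs\,|W_{j+1}|$;
2. each negative direction $u$ of phase $j$ satisfies $|S_j\cdot u|\le c|S_j|$ and $W_j\cdot u\le c|W_j|$.

*The event $G$ is good.* Suppose $G$ holds. By condition 2, no negative round is hidden. Backward induction gives $|W_j|\le r_j$, because condition 1 and (5) imply
$$|W_j|^2\le a_j^2+r_{j+1}^2+2\delta(sa_j)(cr_{j+1})\le(1+\delta s^2)a_j^2+(1+\delta c^2)r_{j+1}^2\le r_j^2 .$$
In particular, $|S_j|=|W_1-W_j|\le2$. Every visible round therefore has $|b|\le B$ and $|\tilde x|^2\le1+B$.

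Let $\tilde w=(W_1,\sqrt B)$, so that $|\tilde w|^2\le1+B$. In phase $j$,
$$\tilde w\cdot\tilde x=W_j\cdot u-a_j+g/2 .$$
In the positive round, $W_j\cdot v_j\ge a_j$, so this is at least $g/2$. In a negative round, $W_j\cdot u\le cr_j=a_j-g$, so it is at most $-g/2$. After normalization, the margin is at least $g/(2(1+B))$, which equals $\gamma$ by the choice of $g$.

*The probability of $G$.* The inner product $T$ of a uniform direction with a fixed unit vector has density proportional to $(1-t^2)^{(d-4)/2}$. Substitute $t=\sqrt{c^2+s^2v^2}$. Then $t\ge v$ and $dt/dv=s^2v/t\le s^2$, which gives
$$\int_c^1(1-t^2)^{(d-4)/2}dt\le s^{d-2}\int_0^1(1-v^2)^{(d-4)/2}dv .$$
Thus $\Pr[T>c]\le s^{d-2}/2=q/2$. The density is nonincreasing on $[0,1]$, so
$$\Pr[0\le T\le\delta cs]\ge\delta s\Pr[0\le T\le c]\ge\delta s/4 .$$

The $v_j$ are independent and uniform. Revealing them in the order $v_K,\dots,v_1$ shows that condition 1 holds for all $j$ with probability at least $(\delta s/4)^K$.

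Given all the $v_j$, the phase lengths are independent geometric variables, and the negative directions are independent and uniform. Each negative direction violates condition 2 with probability at most $3q/2$. So the phases satisfy condition 2 independently, each with probability at least
$$\sum_{i\ge0}q(1-q)^i(1-3q/2)^i\ge\frac25 .$$
Altogether, $\Pr[G]\ge(\delta s/10)^K$. $\square$

### 3.3 The Optimal Trade-off

We record two consequences of these lemmas. First, let $\epsilon\in(0,1)$ and $K=\lfloor K_0\rfloor\ge1$. Then
$$\epsilon\big(\ell-\ln(2+I/K)\big)\ \ge\ \frac{\ell}{d-2}+\ln\frac{60}\delta\qquad\Longrightarrow\qquad M^*>(1-\epsilon)K. \tag{6}$$
The hypothesis says that $(q(2+I/K))^\epsilon\le\delta s/60$. If $(k,I)$ were achievable with $k\le(1-\epsilon)K$, Lemmas 6 and 7 would give $(\delta s/10)^K\le2e^K(\delta s/60)^K$. This is false, because $2e<6$.

Second, if $\nu=\delta\le1/8$, $\gamma\le1/10$ and $\ell\ge L$, then
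$$K_0\ge\frac{\ln(1+\delta\lambda/50)}{(1+8\delta)\,z}-2. \tag{7}$$
To see this, note that $\kappa\le4\delta\le1/2$ and $c^2\le z$, so $\ln(1/\mu)\le z+2\kappa c^2\le(1+8\delta)z$. Moreover $1-\mu\ge c^2$, $g\le10\gamma$, $c^2s^2\ge ze^{-2z}$ and $z\ge2L/d=4\lambda\gamma^2$. Hence
$$\frac{1-\mu}{E}\ge\frac{\delta c^2s^2}{200\gamma^2}\ge\frac{\delta\lambda}{50}\,e^{-2z}.$$
Now (7) follows from $\ln(1+te^{-2z})\ge\ln(1+t)-2z$.

**Theorem 8**

*(a) There are absolute constants $c_0,C_0>0$ such that, for all $d\ge2$, $\gamma\in(0,1]$ and $I\ge0$,*
$$c_0F-1\le M^*(d,\gamma,I)\le C_0F .$$

*(b) Along any sequence of parameters with $d,L,F\to\infty$,*
$$\big(\tfrac12-o(1)\big)F\le M^*\le(1+o(1))F.$$
*If in addition $\lambda\to0$ or $\lambda\to\infty$, then $M^*=(1+o(1))F$.*

*The upper bounds are attained in polynomial time per round.*

**Proof:** The upper bounds are Theorem 5. For the lower bound in (a), let $C$ be a large absolute constant. We may assume $F\ge9600C$, since otherwise the claim is trivial for small $c_0$. Then $\gamma\le1/10$ by (1).

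*Part (a) for $d\ge4$.* Take $\delta=\nu=1/8$, $\epsilon=3/4$ and $\ell=CL$, so that $z\le4CL/d$. Since $\ln(1+\lambda/400)\ge\ln(1+\lambda)/400$, inequality (7) gives $K_0\ge F/(1600C)-2$. Hence $K\ge F/(3200C)$.

Since $I\le4LFe^L$, we get $\ln(2+I/K)\le2L+\ln C+O(1)$. The hypothesis of (6) therefore follows from
$$\tfrac34\big(CL-2L-\ln C-O(1)\big)\ge\tfrac12CL+\ln480 .$$
For large $C$ this holds for every $L\ge1$. Thus $M^*>K/4\ge F/(12800C)$.

*Part (a) for $d\in\{2,3\}$.* We use thresholds in a two-dimensional subspace. Let
$$m=\lceil e^{CL}\rceil,\qquad q=1/m,\qquad n=4m,\qquad K=\Big\lfloor\frac{\ln(1/(8\gamma))}{\ln n}\Big\rfloor.$$
Here $F\le\frac32+\frac3L\ln(1/\gamma)$ and $\ln n\le2CL$, so $K\ge F/(12C)$.

Consider the following $(q,K)$-process with no hidden rounds. Let $i_j$ be the number of negative rounds in phase $j$. After $i$ negative rounds of that phase, present the normalization of $(-1,b)$, where
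$$b=\sum_{l<j}i_ln^{-l}+\big(i+\tfrac12\big)n^{-j}.$$
Let $G$ be the event that $i_j<m$ for all $j$. It has probability $(1-(1-1/m)^m)^K\ge2^{-K}$.

Put $\xi=\sum_{j\le K}i_jn^{-j}$. On $G$, both $\xi$ and $b$ lie in $[0,1]$. In phase $j$ we have $b-\xi\le-n^{-j}/2$ in the negative rounds, and $b-\xi\ge n^{-j}/4$ in the positive round. So the normalization of $(\xi,1)$ has margin at least $n^{-K}/8\ge\gamma$, and $G$ is good.

Finally, $q(2+I/K)\le e^{-CL}(2+48CLe^L)$, which tends to 0 as $C\to\infty$, uniformly in $L\ge1$. For large $C$, Lemma 6 therefore excludes $k\le K/2$.

*Part (b).* Passing to subsequences, we may assume that $\lambda$ has a limit in $[0,\infty]$. By (1), $\gamma\to0$. Fix $\delta\in(0,1/8]$, and take $\epsilon=\delta$ and $\ell=(1+\delta)L$. Then $z\sim2(1+\delta)L/d$.

In both cases below we will find that $K_0=\Omega(F)$, which implies $\ln(2+I/K)\le L+O(\ln L)$. The left side of the hypothesis of (6) is then at least $\delta^2L-O(\ln L)$, while its right side is $o(L)$. So $M^*\ge(1-\delta-o(1))K_0$, and it remains to estimate $K_0$.

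If $\lambda\to\infty$, take $\nu=\delta$. By (7),
$$K_0\ge\frac{(1-o(1))\,F}{(1+\delta)(1+8\delta)}.$$
Letting $\delta\to0$ gives $\liminf M^*/F\ge1$.

If $\lambda$ stays bounded, then $F\to\infty$ forces $L/d\to0$, so $z\to0$ and $c\to0$. Fix any $\nu>0$. Eventually $\kappa c^2<1$. We have $s\to1$ and $g\sim2\gamma$, and both $1-\mu$ and $\ln(1/\mu)$ are asymptotic to $(1+\kappa)z$. Therefore
$$\frac{1-\mu}E\sim\frac{(1+\kappa)\lambda}{1+1/\nu}\ge\nu\lambda,\qquad\text{so}\qquad K_0\ge\frac{(1-o(1))\,F}{(1+\delta)(1+\kappa)}\cdot\frac{\ln(1+\nu\lambda)}{\ln(1+\lambda)} .$$
As $\delta\to0$ we have $\kappa\to\nu$. The choice $\nu=1$ gives $\liminf M^*/F\ge1/2$. If $\lambda\to0$, we get $\liminf M^*/F\ge\nu/(1+\nu)$ for every $\nu$, and hence $\liminf M^*/F\ge1$. $\square$

The case $\lambda\to0$ identifies how many of the Perceptron's mistakes can be traded away at a cost independent of the dimension.

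**Corollary 9** *Fix $\epsilon\in(0,1)$. In every dimension, a linear separator with margin $\gamma$ can be learned with at most $(1+\epsilon)/(4\gamma^2)$ mistakes and $O_\epsilon(1/\gamma^2)$ answers $\perp$. On the other hand, there is $a=a(\epsilon)>0$ such that, if $\gamma\le a$ and $d\gamma^2\ge a^{-2}$, then learning with at most $(1-\epsilon)/(4\gamma^2)$ mistakes requires more than $e^{ad\gamma^2}$ answers $\perp$.*

**Proof:** For the first claim, apply Theorem 5 with $L$ a large constant, and use $F\le1/(4\gamma^2)$ and $\Lambda\le1/\gamma^2$.

For the second, Theorem 8(b) provides $a\in(0,1/8]$ such that $M^*>(1-\epsilon)/(4\gamma^2)$ whenever $d,L,F\ge1/a$ and $\lambda\le a$. Choose $I$ so that $L=2ad\gamma^2$. Then $\lambda=a$, $L\ge2/a$, $d\ge1/a$ and $F\ge1/(8\gamma^2)\ge1/a$, so this budget is insufficient. Since $\Lambda\ge1$, we have $I\ge e^L-e\ge e^{L/2}$. $\square$

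The case $\lambda\to\infty$ shows that Theorem 4 has the right exponent, including its constant.

**Corollary 10** *Suppose $d,k\to\infty$, $\rho=k\gamma^2\to0$ and $(d/k)\ln(1/\rho)\to\infty$. The least $I$ for which $(k,I)$ is achievable is*
$$k\cdot\Big(\frac1{\gamma\sqrt k}\Big)^{(1+o(1))\,d/k}.$$

**Proof:** The upper bound follows from Theorem 4, since $(\ln R_k)/k\sim\frac d{2k}\ln(1/\rho)\to\infty$.

For the lower bound, fix $\epsilon\in(0,1)$ and choose $I$ so that $L=(1-\epsilon)\frac d{2k}\ln(1/\rho)$. Then $\lambda=(1-\epsilon)\ln(1/\rho)/(4\rho)\to\infty$ and $F\sim k/(1-\epsilon)$. By Theorem 8(b), eventually $M^*>k$. By (1), eventually $I\ge4F(e^L-e)\ge ke^L$. Now let $\epsilon\to0$. $\square$

## 4 Conclusion

We have determined, up to absolute constants, how many mistakes are needed to learn a linear separator for every dimension, margin and budget of don't-know answers. A Gaussian vote attains the bound in polynomial time per round. When $d$, $L$ and $F$ grow, it also attains the optimal leading constant at both ends of the range of $\lambda$.

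Our bounds leave two gaps. For intermediate $\lambda$, the leading constant is determined only within a factor of 2. When $d$ or $k$ stays bounded, a constant factor in the number of mistakes affects the exponent of $1/\gamma$ in the number of $\perp$ answers, and we do not claim that Theorem 4 has the best exponent there.
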